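# Weak convergence in biased sampling models with or without censoring: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner (1988) proved a central limit theorem, uniform over a class of functions, for Vardi's estimator $\mathbb G_n$ of a distribution $G$ from $s$ biased samples. They assumed a Donsker condition and a square integrable envelope, and they left the case of censored samples open.

We let each sample be censored in its own way, on a general sample space, and study the solutions of the likelihood equations that are carried by the uncensored observations. We assume that $s$ is fixed, that the limiting sampling fractions are positive, that the uncensored data satisfy support and connectedness conditions, and that the sharpness of a censored observation has a tail of order $1/t$. For a countable class of functions that are square integrable after centering and inverse weighting, we prove that $\sqrt n(\mathbb G_n-G)$ converges weakly *if and only if* the weighted class is Donsker for every sample. The limit is Gaussian and efficient. The tail condition is void without censoring, it permits infinite $\chi^2$-information, and its order cannot be improved.

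*Key words and phrases.* Biased sampling, coarsening at random, Donsker class, EM algorithm, nonparametric maximum likelihood, Vardi's estimator.

## 1. Introduction: Biased sampling, censoring and the nonparametric MLE

*The model.* Let $G$ be an unknown probability measure on a measurable space $\mathbf X$, and write $G(f)=\int f\,dG$. Known functions $w_1,\dots,w_s\ge0$ with $0<W_i=G(w_i)<\infty$ define distributions $dF_i=\tilde w_i\,dG$, where $\tilde w_i=w_i/W_i$. Following Vardi (1985), we draw independent samples of sizes $n_i$ from the $F_i$. Throughout, $s$ is fixed, $n=\sum n_i$ and $\lambda_{ni}=n_i/n\to\lambda_i>0$.

Each draw may then be censored, independently of the others. A value $x$ in sample $i$ is recorded exactly with probability $\pi_i(x)$. Otherwise we see a point of a space $\mathbf Y_i$, with subdensity $\gamma(\cdot,x)$ relative to a $\sigma$-finite measure $\nu_i$. Thus

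$$\pi_i(x)+\int_{\mathbf Y_i}\gamma(y,x)\,d\nu_i(y)=1.\tag{1.1}$$

The kernel $\gamma$ is known, but $\pi_i$ and $\nu_i$ need not be. We take $\mathbf X,\mathbf Y_1,\dots,\mathbf Y_s$ disjoint, put $\mathbf Y=\bigcup\mathbf Y_i$, and let $P_i$ be the law of a record from sample $i$.

EXAMPLE 1.1 (Censoring by sets). If $y$ is a subset of $\mathbf X$ and $\gamma(y,x)=1\{x\in y\}$, then (1.1) is coarsening at random [Heitjan and Rubin (1991)]. For right censoring by an independent time with law $\nu_i$, we may write $\gamma(y,x)=1\{x>y\}$ and $\pi_i(x)=\nu_i[x,\infty]$.

*The estimator.* Let $X_j$, $j\in E$, be the uncensored observations, with ties listed separately. Let $Y_k$, $k\in C_i$, be the censored observations of sample $i$. We consider distributions $\Gamma$ with positive masses $g_j$ at the $X_j$ and no other mass. If $\gamma(Y_k,X_j)w_i(X_j)=0$ for all $j$, then $Y_k$ is impossible under every such $\Gamma$, and we set it aside. Let $n_i'$ observations remain in sample $i$, and let a prime on a sum or product restrict it to these. The likelihood is proportional to

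$$\prod_jg_j\ \prod_i\Big\{\Gamma(w_i)^{-n_i'}\ {\prod_{k\in C_i}}'\ \Gamma\big(\gamma(Y_k,\cdot)w_i\big)\Big\},\tag{1.2}$$

and the likelihood equations are

$$\frac1{g_j}+\sum_i{\sum_{k\in C_i}}'\ \frac{\gamma(Y_k,X_j)w_i(X_j)}{\Gamma(\gamma(Y_k,\cdot)w_i)}=\sum_i\frac{n_i'w_i(X_j)}{\Gamma(w_i)},\qquad j\in E.\tag{1.3}$$

These are the fixed point equations of an EM algorithm of the kind proposed by Turnbull (1976) and Vardi (1985). We let $\mathbb G_n$ be *any* measurable choice of solution, defined arbitrarily if there is none. Without censoring it is Vardi's estimator.

Some restriction of the support is needed. Let $w_1=1$ and $w_2(x)=x$. Suppose that sample 1 consists of the value 1, and sample 2 of one value known to exceed 2. The unrestricted likelihood never equals 1, but it tends to 1 along $(1-\epsilon)\delta_1+\epsilon\delta_{1/\epsilon^2}$.

*Earlier work.* The basic limit theorem without censoring is Theorem 2.2 of Gill, Vardi and Wellner (1988), hereafter GVW. Gilbert (2000) extended it to weight functions with an unknown parameter. Clémençon and Laforgue (2022) and Micaletto (2026) gave finite sample bounds.

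GVW posed the censored case as their Problem 6.4. Mandel (2007) developed EM algorithms for related likelihoods. Ren (2008) obtained limit theory for two censored samples with a different estimator, built from the one-sample NPMLEs. For the NPMLE itself, results are available in particular models:

- right censoring [Gill (1983)] and double censoring [Gu and Zhang (1993)];
- multiplicative censoring [Vardi and Zhang (1992)];
- length-biased prevalent cohorts [Asgharian and Wolfson (2005)];
- a direct sample combined with a mixture sample [van der Vaart (1994)].

Our aim is to replace the sufficient conditions of GVW by a necessary and sufficient one, and to prove the resulting theorem in the model (1.1). This answers Problem 6.4 for the estimator (1.3) under the three assumptions below. We know of no earlier proof of the necessity, even without censoring.

Section 2 states the results and Section 3 proves efficiency. Examples are in Section 4, the main proofs in Section 5, and open questions in Section 6.

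*Assumptions and existence.* Let $N$ and $Q$ be the restrictions of $\sum\lambda_iP_i$ to $\mathbf X$ and $\mathbf Y$. Then

$$dN=\rho\,dG,\qquad \rho=\sum_i\lambda_i\pi_i\tilde w_i .$$

Call sample $i$ *active* if $G(\pi_iw_i)>0$. Inactive samples, which are entirely censored, are allowed.

ASSUMPTION S (Support). $\rho>0$ a.e. $G$.

ASSUMPTION C (Connectedness). The active samples form a connected graph when $i$ and $l$ are joined if $G(\pi_iw_i\pi_lw_l)>0$.

Given a censored record $y\in\mathbf Y_i$, the unseen value has $N$-density

$$\kappa(y,x)=\frac{\gamma(y,x)w_i(x)}{\rho(x)\,G(\gamma(y,\cdot)w_i)} .$$

ASSUMPTION T (Tail). We have $\kappa=\kappa_0+\kappa_1$, where $\kappa_0,\kappa_1\ge0$, $\iint\kappa_0^2\,dN\,dQ<\infty$ and, for some $\alpha>2$,

$$Q(\tau>t)=O(1/t),\qquad \tau(y)=\Big(\int\kappa_1(y,x)^\alpha\,dN(x)\Big)^{1/(\alpha-1)}.\tag{1.4}$$

When $\kappa_1=\kappa$, $\log\tau(y)$ is a Rényi divergence, and $\tau(y)$ measures how sharply $y$ locates the unseen value. If $\kappa(y,\cdot)$ is uniform on a set, then $\tau(y)$ is the reciprocal of the $N$-measure of that set. Assumption T holds if the $\chi^2$-information $\iint\kappa^2\,dN\,dQ$ is finite, but this already fails for exponential lifetimes with exponential censoring (Example 4.3). Without censoring, T is void, and S and C are the assumptions of GVW.

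PROPOSITION 1.1 (Existence). *Under S and C, with probability tending to 1, (1.2) has a maximizer, and hence (1.3) has a solution.*

PROOF. With probability tending to 1, every $w_i$ is positive at some $X_j$, and for each edge $(i,l)$ sample $l$ has an uncensored observation at which $w_i>0$. Up to a constant, (1.2) is a product of factors $g_jw_i(X_j)/\Gamma(w_i)\le1$, where $i$ is the sample of $X_j$, and of factors $\Gamma(\gamma(Y_k,\cdot)w_i)/\Gamma(w_i)$, which are bounded in $\Gamma$. So the factors of the first kind stay away from 0 along a maximizing sequence.

Let $\Gamma^*$ be a limit point of such a sequence. If it gives mass 0 to an observation from sample $i$, then $\Gamma^*(w_i)=0$. Every neighbor of $i$ then also has an observation of mass 0. By C all the masses vanish, which is impossible. □

## 2. Main results: Weak convergence of the estimator

*The information operator.* For $a\in L_2(N)$, put $Ka(y)=\int\kappa(y,\cdot)a\,dN$. With $q_i=\tilde w_i/\rho$, define

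$$\mathcal Ia=a+K^*Ka-\sum_i\lambda_iq_iF_i(a).\tag{2.1}$$

The score $\psi_a$ of a record from sample $i$ is $a(x)-F_i(a)$ if the record is $x\in\mathbf X$, and $Ka(y)-F_i(a)$ if it is $y\in\mathbf Y_i$.

PROPOSITION 2.1. *Under S, C and T, the operator $K:L_2(N)\to L_2(Q)$ is bounded, $q_i\in L_2(N)$, and*

$$N(a'\mathcal Ia)=\sum_i\lambda_iP_i(\psi_a\psi_{a'}).\tag{2.2}$$

*On $\{a\in L_2(N):N(a)=0\}$, the operator $\mathcal I$ is bounded and has a bounded inverse.*

*Asymptotic distributions.* Let $\mathbb Z_n=\sqrt n(\mathbb G_n-G)$, and denote the records by $O_1,\dots,O_n$. For $h\in L_1(G)$, set

$$b_h=\frac{h-G(h)}\rho\ \text{ on }\mathbf X,\qquad b_h=0\ \text{ on }\mathbf Y.$$

Then $N(b_h)=0$. If $b_h\in L_2(N)$, put $a_h=\mathcal I^{-1}b_h$.

PROPOSITION 2.2. *Under S, C and T, if $b_h\in L_2(N)$, then*

$$\mathbb Z_n(h)=n^{-1/2}\sum_{l=1}^n\psi_{a_h}(O_l)+o_p(1).\tag{2.3}$$

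THEOREM 2.1 (CLT for $\mathbb Z_n$ and its converse). *Assume S, C and T. Let $\mathbf H\subset L_1(G)$ be countable, with $\sup_h|h(x)-G(h)|<\infty$ for each $x$, and suppose that $\mathbf B=\{b_h:h\in\mathbf H\}\subset L_2(N)$. The following are equivalent.*

(a) *$\mathbb Z_n$ converges weakly in $\ell^\infty(\mathbf H)$ to a tight limit.*

(b) *$\mathbf B$ is a $P_i$-Donsker class for $i=1,\dots,s$.*

*The limit is then the centered Gaussian process $\mathbb Z$ with*

$$\operatorname{Cov}(\mathbb Z(h),\mathbb Z(h'))=N(b_h\,\mathcal I^{-1}b_{h'}).\tag{2.4}$$

Countability serves to avoid measurability questions. No envelope condition is placed on $\mathbf H$, and no entropy or smoothness condition on $\gamma$ or the $w_i$.

COROLLARY 2.1. *Suppose that there is no censoring and that S and C hold. Let $\mathbf H$ be as in Theorem 2.1 and put $r=1/\rho$. Then (a) holds if and only if $\{r(h-G(h)):h\in\mathbf H\}$ is $F_i$-Donsker for every $i$. In that case (2.3) holds uniformly in $h$.*

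COROLLARY 2.2. *Assume S, C, T and $G(1/\rho)<\infty$. Then $\mathbb Z_n$ converges weakly to $\mathbb Z$ over every countable Vapnik–Chervonenkis class of sets.*

REMARK 2.1. Corollary 2.1 removes the hypothesis $G(h_e^2r)<\infty$ on the envelope $h_e$ from Theorem 2.2 of GVW, and adds the converse. That hypothesis is restrictive even for one unbiased uniform sample. It excludes the functions $1_{(0,t]}/\sqrt{t\log(e/t)}$, $0<t\le1$, which form a Donsker class by the Chibisov–O'Reilly theorem.

REMARK 2.2. Proposition 2.2 and Theorem 2.1 become false if $O(1/t)$ in (1.4) is replaced by $O(\ell(t)/t)$, however slowly $\ell(t)\to\infty$. See Example 4.4.

## 3. Efficiency of the estimator

For bounded $a$ with $G(a)=0$, let $dG_{n,a}=(1+a/\sqrt n)\,dG$, and keep the censoring mechanism fixed. An estimator $\hat G_n$ is *regular* if, under each $G_{n,a}$, the process $\sqrt n(\hat G_n-G_{n,a})$ has the same tight limit $\mathbb S$ in $\ell^\infty(\mathbf H)$. The next result extends Theorem 3.1 of GVW to censored data, without their assumption that $r$ and $1/r$ are bounded.

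THEOREM 3.1 (Convolution theorem). *Under the hypotheses of Theorem 2.1 and condition (b), $\mathbb G_n$ is regular. The limit of any regular estimator satisfies $\mathbb S=_d\mathbb Z+\mathbb W$, with $\mathbb W$ independent of $\mathbb Z$.*

PROOF. The likelihood ratio of a record from sample $i$ is $1+\psi_a/(\sqrt n+F_i(a))$. Hence the experiment is locally asymptotically normal, with central sequence $n^{-1/2}\sum\psi_a(O_l)$ and inner product (2.2). Moreover

$$\sqrt n(G_{n,a}-G)(h)=N(ab_h)=N(a\,\mathcal Ia_h).$$

By (2.3) and Le Cam's third lemma, this is also the shift of the limit of $\mathbb Z_n(h)$ under $G_{n,a}$. Contiguity preserves asymptotic tightness, so $\mathbb G_n$ is regular.

The displayed derivative is continuous as a map into $\ell^\infty(\mathbf H)$, because $\mathbf B$ is bounded in $L_2(N)$. Bounded functions are dense in $L_2(N)$, so its representer at $h$ is $a_h$, up to a constant. The convolution theorem [van der Vaart and Wellner (1996), Theorem 3.11.2] now gives a Gaussian factor with covariance $N(a_h\mathcal Ia_{h'})$, which is (2.4). □

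## 4. Examples and applications

Assumption T can be checked one sample at a time, so the mechanisms in the first three examples may be mixed. We assume S and C throughout.

EXAMPLE 4.1 (Example 1.1 continued). Let sample $i$ be censored by sets, and suppose that $q_i$ is bounded. This holds if $\pi_i$ is bounded away from 0, or if $w_i\le C\pi_lw_l$ for another sample $l$. Taking $\kappa_1=\kappa$, we have $\tau(y)\le\sup_x\kappa(y,x)\le C/F_i(y)$. So T holds if

$$P_i\{y\in\mathbf Y_i:F_i(y)\le t\}=O(t).$$

This is automatic when $\nu_i$ is finite, since $dP_i(y)=F_i(y)\,d\nu_i(y)$. It covers right, left and double censoring, and interval censoring with an integrable number of inspections. It also covers rounding an exponential variable to its integer part with a fixed probability less than 1, where the $\chi^2$-information is infinite.

EXAMPLE 4.2 (Measurement error). If $q_i$ is bounded, then

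$$\int_{\mathbf Y_i}\int\kappa^2\,dN\,dQ\le C\int\sup_x\gamma(y,x)\,d\nu_i(y).$$

The right side is finite when $\mathbf X$ is a bounded Euclidean set and sample $i$ is observed with known Gaussian noise.

EXAMPLE 4.3 (Right censoring on the whole line). Let $G$ be continuous and put $S_i(x)=F_i(x,\infty)$. The censoring survival function $\pi_i$ may now tend to 0. Suppose that it is positive on $\{S_i>0\}$, and that on this set, for some $c>0$ and $0<\eta<1$,

$$\pi_i(x)/\pi_i(y)\ge c\,\{S_i(x)/S_i(y)\}^\eta,\qquad y<x.\tag{4.1}$$

Choose $\alpha>2$ with $\eta(\alpha-1)<1$. Since $q_i\le1/(\lambda_i\pi_i)$,

$$\int\kappa(y,\cdot)^\alpha dN=S_i(y)^{-\alpha}\int_y^\infty q_i^{\alpha-1}dF_i\le C\{\pi_i(y)S_i(y)\}^{1-\alpha}.$$

Thus $\tau\le C/(\pi_iS_i)$. As $\pi_iS_i$ is the survival function of the recorded time, (1.4) follows.

For instance, let $G$ be standard exponential, $w_1=1$ and $w_2(x)=x$. Censor the two samples exponentially, at any rates in $(0,1)$. Then (4.1) holds and $G(1/\rho)<\infty$, so the estimated distribution function satisfies the CLT uniformly on $[0,\infty)$. Here $\iint\kappa^2\,dN\,dQ\ge\int dQ(y)/N(y,\infty)=\infty$.

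EXAMPLE 4.4 (The order $1/t$ is sharp). Take $s=1$, $w_1=1$ and $\pi_1=1/2$. A censored record reports the cell of a fixed countable partition that contains the value. For each $l\ge1$ there are $l^4$ cells of mass $1/m_l$, and one further cell carries the remaining mass. On a cell $D$ we have $\tau=2/G(D)$. Given $\ell(t)\to\infty$, we get $Q(\tau>t)=O(\ell(t)/t)$ if the integers $m_l$ grow fast enough.

Let $h=\sqrt{m_l}/l^3$ on the cells of level $l$, and $h=0$ on the further cell. Then $G(h^2)=\sum l^{-2}<\infty$. By (1.3), $\mathbb G_n(h)$ is the average of $h$ over the observations not set aside.

Take $n=m_l$. For rapidly growing $m_l$, the expected number set aside is $O(l^5)=o(\sqrt n)$. A cell of level $l$ contains exactly one observation, and that one censored, with probability tending to $1/(2e)$. These events are asymptotically pairwise independent, so with probability tending to 1 at least $l^4/10$ of them occur. The values of $h$ set aside then total at least $l\sqrt n/10$. Hence $\mathbb Z_{m_l}(h)\to_p-\infty$.

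## 5. Proofs

The plan is to write the masses of $\mathbb G_n$ as multiples of $u_j/\rho(X_j)$. Under T, the Euclidean distance from $u$ to the constant vector 1 need not stay bounded. We therefore construct an explicit vector $u^*$, linear in the empirical measure, and show that every solution lies close to $u^*$.

### Notation and basic lemmas

In this section $\lambda_i$ stands for $\lambda_{ni}$, also in the definitions of $\rho,N,Q,\kappa,q_i,b_h$ and $\mathcal I$. We call the objects of Sections 1 and 2 the *limit versions*. The functions and measures differ from their limit versions by factors that tend to 1 uniformly. So T holds uniformly in $n$, and $\mathcal I$ converges in operator norm. Constants $c,C>0$ do not depend on $n$.

Let $P^l$ be the law of $O_l$, and put $\mu=n^{-1}\sum P^l=N+Q$. Then $P^l\le C\mu$. Let $\mathbb D$ be the empirical measure minus $\mu$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and for operator norms.

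A function is identified with its vector of values at the observations in its domain. For vectors, $\langle\cdot,\cdot\rangle$ and $|\cdot|_p$ are the unnormalized inner product and $\ell^p$ norm, and products are taken coordinatewise. We put $[x]=n^{-1}\sum_{j\in E}x_j$. The symbol $o_2$ denotes a random vector with $|o_2|_2\to_p0$.

Set $p_i=\lambda_i\pi_iq_i$. Almost everywhere,

$$\sum_ip_i=1,\qquad N(q_i)=\int\kappa(y,\cdot)\,dN=1,\qquad\lambda_iq_i=p_i+\int_{\mathbf Y_i}\kappa(y,\cdot)\,dQ(y).\tag{5.1}$$

For a subset $\mathbf T$ of a Hilbert space, let $\mathsf g(\mathbf T)$ be the expected supremum of the isonormal process over $\mathbf T$. For an index set $J$ and independent random signs $\varepsilon_j$, put

$$R_J(\mathbf F)=E_\varepsilon\sup_{b\in\mathbf F}\Big|\sum_{j\in J}\varepsilon_jb(O_j)\Big|.$$

We omit $J$ when it contains all indices. We use symmetrization and the contraction, Khintchine–Kahane and Sudakov–Fernique inequalities as in Ledoux and Talagrand (1991).

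For independent vectors $m_l$ in a Hilbert space, bounding the operator norm of the fluctuation by its Hilbert–Schmidt norm gives

$$E\Big\|\sum m_l\otimes m_l\Big\|\le\Big\|\sum E\,m_l\otimes m_l\Big\|+\Big(\sum E\|m_l\|^4\Big)^{1/2}.\tag{5.2}$$

If the $m_l$ are centered, Gaussian symmetrization and the Sudakov–Fernique inequality give

$$E\sup_{t\in\mathbf T}\Big\langle t,\sum m_l\Big\rangle\le C\,\mathsf g(\mathbf T)\,E\Big\|\sum m_l\otimes m_l\Big\|^{1/2}.\tag{5.3}$$

We also need the theorem of Bednorz and Latała (2014). It says that every finite $\mathbf T\subset R^m$ is contained in a sum $\mathbf T_1+\mathbf T_2$ with

$$\sup_{t\in\mathbf T_1}|t|_1+\mathsf g(\mathbf T_2)\le C\,E\sup_{t\in\mathbf T}\langle t,\varepsilon\rangle,\tag{5.4}$$

where $C$ is universal.

By interpolation with $\int\kappa_1\,dN\le1$, we may assume that $\alpha\le4$, and we may replace $\tau$ by $\tau\vee1$. Then $\|\kappa_1(y,\cdot)\|_{L_p(N)}\le\tau(y)^{1-1/p}$ for $1\le p\le\alpha$. By (1.4),

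$$\int_{\tau\le t}\tau^a\,dQ\le C_at^{a-1}\quad(a>1),\qquad\int_{\tau\ge t}\tau^a\,dQ\le C_at^{a-1}\quad(0\le a<1).\tag{5.5}$$

PROOF OF PROPOSITION 2.1. Let $K_1$ be the operator with kernel $\kappa_1$. By Hölder's inequality, the kernel of $K_1K_1^*$ at $(y,y')$ is at most $(\tau\wedge\tau')^{1-1/\alpha}(\tau\vee\tau')^{1/\alpha}$, where $\tau=\tau(y)$ and $\tau'=\tau(y')$. By (5.5), its integral against $\sqrt{\tau'}\,dQ(y')$ is at most $C\sqrt\tau$. Schur's test shows that $K_1$ is bounded. The kernel $\kappa_0$ is Hilbert–Schmidt, so $K$ is bounded, and $q_i\in L_2(N)$ by (5.1).

Expanding the product gives (2.2). For any constants $c_i$,

$$(c_i-c_l)^2N(p_i\wedge p_l)\le2N(p_i(a-c_i)^2)+2N(p_l(a-c_l)^2).$$

Since $N(p_i\wedge p_l)\ge c$ on edges, Assumption C yields

$$N(a^2)\le C\sum_iN(p_i(a-c_i)^2)\qquad\text{whenever }N(a)=0.\tag{5.6}$$

For $c_i=F_i(a)$, the sum is at most $N(a\mathcal Ia)$ by (2.2). As $\mathcal I$ is symmetric and $\mathcal I1=0$, the result follows. □

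Fix a sequence $d=d_n\to\infty$ with $d\le\log n$. We shall later let it grow as slowly as we please. Call $y$ *good* if $\tau(y)\le n/d$, and *bad* otherwise. The number of bad observations is $O_p(d)$.

Put $\kappa^g=\kappa1\{y\text{ good}\}$. Regard it as a symmetric kernel on $\mathbf O=\mathbf X\cup\mathbf Y$ that vanishes on $\mathbf X^2$ and $\mathbf Y^2$. Define

$$\chi^g(o)=\|\kappa^g(o,\cdot)\|^2,\qquad\kappa^\circ(o,o')=\kappa^g(o,o')\,1\{\kappa^g(o,o')\vee\chi^g(o)\vee\chi^g(o')\le n\},$$

and let $\chi(o)=\|\kappa^\circ(o,\cdot)\|^2$. Double integrals are with respect to $\mu\times\mu$.

LEMMA 5.1. (i) *$\mu(\chi^g)\le C\log n$, $\mu(\chi^2)=o(n)$ and $\iint(\kappa^\circ)^4=o(n^2)$.*

(ii) *With probability tending to 1, $\kappa^\circ=\kappa^g$ at all pairs of observations. Also $\int(\kappa^g-\kappa^\circ)(\cdot,o')\,d\mu(o')=o_2$.*

PROOF. The first bound follows from $\int\kappa_1^2\,dN\le\tau$ and (1.4). Put $\phi(x)=x\wedge x^2$. We claim that

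$$n\int\phi(\chi^g/n)\,d\mu+n^2\iint\phi\big((\kappa^g/n)^2\big)\to0.\tag{a}$$

Since $\phi(2x+2x')\le16\{\phi(x)+\phi(x')\}$, we may treat $\kappa_0$ and $\kappa_1$ separately. For $\kappa_0$, use dominated convergence. For $\kappa_1$, (5.5) gives

$$\int_{\rm good}\int\kappa_1^\alpha\,dN\,dQ\le C(n/d)^{\alpha-2},\qquad\int_{\rm good}\Big(\int\kappa_1^2\,dN\Big)^{\alpha/2}dQ\le C(n/d)^{\alpha/2-1}.$$

By Minkowski's inequality,

$$\Big\|\int_{\rm good}\kappa_1^2\,dQ\Big\|_{L_{\alpha/2}(N)}\le\int_{\rm good}\tau^{2-2/\alpha}\,dQ\le C(n/d)^{1-2/\alpha}.$$

As $\phi(x)\le x^{\alpha/2}$, the contribution of $\kappa_1$ is $O(d^{1-\alpha/2})$. This proves (a).

Now (a) gives the rest of (i). It also gives $n\mu(\chi^g>n)\to0$ and $n^2(\mu\times\mu)(\kappa^g>n)\to0$, and hence the first assertion of (ii). On $\{\chi^g\le n\}$, the function in (ii) is at most

$$\int\kappa^g(\cdot,o')1\{\chi^g(o')>n\}\,d\mu(o')+\chi^g/n.$$

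Its squared $L_2(\mu)$ norm on that set is $o(1/n)$, by (a) and the boundedness of $K$. □

Define the skew-symmetric kernel $A$ by $A(y,x)=-A(x,y)=\kappa^\circ(y,x)$, and $A=0$ elsewhere. Then $\|(I-A)^{-1}\|\le1$ on $L_2(\mu)$. For $\Lambda\subset\mathbf O$, put

$$f_\Lambda(o,o')=\kappa^\circ(o,o')1_\Lambda(o')+\int_\Lambda A(o,\cdot)\,\{(I-A)^{-1}\kappa^\circ(\cdot,o')\}\,d\mu,$$

and let $\theta_\Lambda(o)=\mathbb Df_\Lambda(o,\cdot)$. We omit $\Lambda$ when $\Lambda=\mathbf O$. By construction,

$$\theta_\Lambda(o)=\mathbb D\big(\kappa^\circ(o,\cdot)1_\Lambda\big)+\int_\Lambda A(o,\cdot)\,\theta\,d\mu.\tag{5.7}$$

For an index set $S$, put $\theta^S=n^{-1}\sum_{l\in S}\tilde f_l$, where $\tilde f_l(o)=f(o,O_l)-Ef(o,O_l)$.

LEMMA 5.2. *The following hold, uniformly over nonrandom index sets $J,S$ and finite classes $\mathbf F\subset L_2(\mu)$.*

(i) *$|\theta_\Lambda|_4=o_p(1)$, $|\theta_\Lambda|_2^2=O_p(\log n)$ and $nE\mu((\theta^S)^4)=o(1)$.*

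(ii) *The matrix $(\kappa^\circ(O_k,O_j)/n)$ has norm $O_p(1)$.*

(iii) *The vector with coordinates $\mathbb D(\kappa^\circ(O_k,\cdot)1_\Lambda\theta)$ is $o_2$.*

(iv) *$\sup_{\mathbf F}|\sum_{j\in J}b(O_j)\theta^S(O_j)|\le\Xi\,R_J(\mathbf F)$, where $E\Xi\le C\sqrt{|J|/n}+o(1)$.*

(v) *$E\sup_{\mathbf F}|\mu(b\theta^S)|\le Cn^{-1/2}\mathsf g(\mathbf F\cup-\mathbf F)$.*

PROOF. The kernel $f_\Lambda$ has operator norm at most $C$, and

$$\|f_\Lambda(o,\cdot)\|^2+\|f_\Lambda(\cdot,o)\|^2\le C\chi(o),\qquad|f_\Lambda(o,o')|\le\kappa^\circ(o,o')+\sqrt{\chi(o)\chi(o')}.$$

Hence $\iint f_\Lambda^4=o(n^2)$ and $|f_\Lambda(o,o)|\le\chi(o)$.

(i) For fixed $o$, independence gives

$$E\theta^S(o)^2\le C\chi(o)/n,\qquad E\theta^S(o)^4\le C\chi(o)^2/n^2+Cn^{-3}\mu(f(o,\cdot)^4).$$

At $o=O_l$, the summand with index $l$ must be separated. These summands form the vector $\xi=(\tilde f_l(O_l)/n)_l$, and $E|\xi|_2^2\le C\mu(\chi^2+\chi)/n=o(1)$. Now apply Lemma 5.1(i). The same argument works for $f_\Lambda$.

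(ii) For disjoint $J$ and $S$, let $M$ be either of the matrices $(\tilde f_l(O_j)/n)$ and $(\kappa^\circ(O_j,O_l)/n)$, with $j\in J$ and $l\in S$. We claim that

$$E\|M\|^2\le C|J|/n+o(1).\tag{a}$$

We give the argument for $f$; that for $\kappa^\circ$ is identical. Given the observations in $J$, the columns $m_l$ are independent, and

$$\sum_l E|m_l|_2^4\le C\mu(\chi^2)/n+Cn^{-2}\iint f^4=o(1).$$

The conditional mean of $MM^T$ is dominated by the Gram matrix of the functions $f(O_j,\cdot)/\sqrt n$. This matrix has the same norm as $n^{-1}\sum_Jf(O_j,\cdot)\otimes f(O_j,\cdot)$. By (5.2), that norm has mean at most $C|J|/n+C(\mu(\chi^2)/n)^{1/2}$. A second, conditional, use of (5.2) proves (a).

Now let $\sigma$ be a uniformly random subset of the indices. A matrix with zero diagonal is four times the average of its restrictions to $\sigma\times\sigma^c$; this is the decoupling device of Bourgain and Tzafriri (1987). So (a) implies (ii).

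(iii) Write $a(o,o')=\kappa^\circ(o,o')1_\Lambda(o')$. The $k$th coordinate is $n^{-2}\sum_{j,l}H_{kjl}$, where

$$H_{kjl}=a(O_k,O_j)\tilde f_l(O_j)-P^j\big(a(O_k,\cdot)\tilde f_l\big).$$

If $j\notin\{k,l\}$, this term is centered in $O_j$. If also $l\ne k$, it is centered in $O_l$. So the terms with $j\notin\{k,l\}$ contribute a vector whose mean squared norm is at most

$$Cn^{-3}\Big\{n^2\mu(\chi^2)+n\Big(\iint a^4\iint f^4\Big)^{1/2}\Big\}=o(1).$$

It remains to treat $j\in\{k,l\}$. The first part of $H_{kjl}$ vanishes for $j=k$. For $j=l$ it contributes the matrix in (ii) applied to $1_\Lambda\xi$, which is $o_2$. The second parts contribute at most $Cn^{-2}\sqrt{\chi(O_k)}\sum_l\|\tilde f_l\|$ to coordinate $k$. This vector has squared norm $O_p((\log n)^2/n)$.

(iv) By Khintchine's inequality, the diagonal terms contribute at most $C|\xi|_2R_J(\mathbf F)$. The other terms contribute at most $4E_\sigma U_\sigma$, where

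$$U_\sigma=\sup_{\mathbf F}\Big|\sum_{j\in J\cap\sigma}b(O_j)\,\theta^{S\setminus\sigma}(O_j)\Big|.$$

Condition on $\sigma$ and on the observations in $J\cap\sigma$. Decompose the set of vectors $\pm(b(O_j))_{j\in J\cap\sigma}$ by (5.4). Use Hölder's inequality on $\mathbf T_1$ and (5.3) on $\mathbf T_2$. With $0/0=0$, we get

$$E\frac{U_\sigma}{R_{J\cap\sigma}(\mathbf F)}\le CE\max_{j\in J\cap\sigma}|\theta^{S\setminus\sigma}(O_j)|+CE\|M\|\le C\sqrt{|J|/n}+o(1),$$

where $M$ is formed from $J\cap\sigma$ and $S\setminus\sigma$, and the last step uses (i) and (a). Since $R_{J\cap\sigma}\le R_J$, we may take $\Xi=C|\xi|_2+4E_\sigma\{U_\sigma/R_{J\cap\sigma}(\mathbf F)\}$.

(v) By (5.2), $E\|\sum_S\tilde f_l\otimes\tilde f_l\|\le Cn$. Apply (5.3). □

### Consistency of the weights

Given a solution of (1.3), let $u_j$ be proportional to $\rho(X_j)g_j$. Put $t_k=[\kappa(Y_k,\cdot)u]$ and $T_i=[q_iu]$. Then (1.3) reads

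$$\frac1{u_j}+\frac1n{\sum_k}'\ \frac{\kappa(Y_k,X_j)}{t_k}=\sum_i\frac{n_i'}n\,\frac{q_i(X_j)}{T_i}.\tag{5.8}$$

Let $u_j^*=1+\theta(X_j)$, and define $t_k^*$ and $T_i^*$ from $u^*$ in the same way. By Lemma 5.2(i), $|u^*-1|_\infty\to_p0$. Put $v=u/u^*$, and fix the scale of $u$ by requiring $\sum_j1/v_j=|E|$. Inequalities below hold with probability tending to 1, and all order symbols are uniform over the solutions.

LEMMA 5.3. *$|u-u^*|_2+|u|_\infty+|1/u|_\infty=O_p(d)$.*

PROOF. Let $V=\sum_j(v_j-1)^2/v_j$. Then $v_j+1/v_j\le V+2$ and $|v-1|_2^2\le V(V+2)$. So it suffices to show that $V=O_p(d)$.

*Step 1: $u^*$ nearly solves the equations.* Let $C_i^g$ index the good observations of sample $i$, and let $B_i=(\kappa(Y_k,X_j)/n)_{k\in C_i^g,\,j\in E}$. Let $\beta_i=\int\kappa(y,\cdot)\,dQ(y)$, integrated over the bad $y\in\mathbf Y_i$. Then $\beta_i\ge0$ and $|\beta_i|_1=O_p(d)$.

By (5.7) and Lemmas 5.1 and 5.2, we have, over the good observations,

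$$t^*=1+\theta+o_2,\qquad1/t^*=1-\theta+o_2.\tag{5.9}$$

In particular, no good observation is set aside. The same results and (5.1) give

$$B_i^T(1/t^*)=\lambda_iq_i-p_i-\beta_i+\theta_{\mathbf Y_i}+o_2.\tag{a}$$

Define $z_i=p_i+u^*\{B_i^T(1/t^*)+\beta_i-\lambda_iq_i\}$. Then $z_i=\theta_{\mathbf Y_i}-p_i\theta+o_2$. Since $\theta=\sum_i\theta_{\mathbf Y_i}$ on $\mathbf X$,

$$\sum_iz_i=o_2,\qquad|z_i|_\infty=o_p(1),\qquad|z_i|_2^2=O_p(\log n).\tag{b}$$

Lemma 5.2(iv) with $\mathbf F=\{q_i\}$ gives $T_i^*=1+O_p(n^{-1/2})$. The variables $e_i=n_i-|C_i|-\langle p_i,1\rangle$ are centered sums of bounded independent terms. So $e_i=O_p(\sqrt n)$, and clearly $\sum e_i=0$.

*Step 2: a basic inequality.* By Cauchy–Schwarz, $T_i\ge[\sqrt{q_iu^*}]^2/[1/v]\ge c$. Put

$$D=\sum_{i,j}p_i(X_j)\,v_j\,(1/v_j-1/T_i)^2.$$

Multiplying (5.8) by $u_j^*$ and summing gives

$$\sum_j1/v_j+{\sum_k}'\,t_k^*/t_k\le\sum_in_iT_i^*/T_i.$$

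Choose any subsets $C_i'\subset C_i^g$. For $k\in C_i'$ use $t_k^*/t_k\ge2/T_i-t_k/(t_k^*T_i^2)$, and drop the other terms. This yields

$$D\le\sum_i\frac1{T_i}\Big\{n_iT_i^*-2\langle p_i,1\rangle-2|C_i'|+\frac{\langle p_i,v\rangle+\sum_{C_i'}t_k/t_k^*}{T_i}\Big\}.\tag{c}$$

*Step 3: $D=o_p(n)$.* Fix $i$, and let $\epsilon_n\to0$ slowly. The set $J_i=\{j:0<q_i(X_j)<\epsilon_n\}$ has $o_p(n)$ elements. Write $u/T_i=u'+u''$, where $u''$ is the part supported on $J_i$. Where $q_i=0$, both $p_i$ and the corresponding column of $B_i$ vanish. So (a) gives

$$\langle p_i+B_i^T(1/t^*),u'\rangle\le(\lambda_i+o_p(1))\langle q_i,u'\rangle.\tag{d}$$

Now condition on the censoring indicators and the uncensored values. The $Y_k$, $k\in C_i$, are then iid. The function $t''(y)=[\kappa(y,\cdot)u'']$ lies in a fixed vector space of dimension at most $|J_i|$. So the functions $t''\wedge L$ form a VC-subgraph class of index at most $|J_i|+2$. The expected supremum of their centered sums is at most $CL\sqrt{n(|J_i|+2)}$ [van der Vaart and Wellner (1996), Sections 2.6 and 2.14]. If $L=L_n\to\infty$ slowly enough, (5.1) gives

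$$\sum_{k\in C_i}t''(Y_k)\wedge L\le n\int_{\mathbf Y_i}t''\,dQ+o_p(n)=\langle\lambda_iq_i-p_i,u''\rangle+o_p(n).\tag{e}$$

Take $C_i'=\{k\in C_i^g:t''(Y_k)\le L\}$. Since $\langle q_i,u'+u''\rangle=n$, (e) shows that $|C_i\setminus C_i'|=o_p(n)$. By (d), (e) and the uniform convergence of $u^*$ and $t^*$ to 1, the last fraction in (c) is at most $n_i+o_p(n)$. Each brace in (c) is therefore at most $2e_i+o_p(n)$, and $D=o_p(n)$.

By Cauchy–Schwarz and the normalization,

$$\sum_{i,j}p_i(X_j)\,|1/v_j-1/T_i|\le\sqrt{nD}.$$

On an edge $(i,l)$ we have $[p_i\wedge p_l]\ge c$, so $|1/T_i-1/T_l|\le C\sqrt{D/n}$. Assumption C and the normalization now give $|1/T_i-1|\le C\sqrt{D/n}=o_p(1)$ for all active $i$. Inactive samples have $p_i=0$. Using $(v_j-1)^2\le2(v_j-T_i)^2+2(T_i-1)^2$, we obtain

$$V\le CD.\tag{f}$$

*Step 4: the sharp bound.* Use (c) again, now with $C_i'=C_i^g$. Since $\beta_i\ge0$, its last fraction is at most $n_i+\langle z_i,v\rangle/T_i$. Also

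$$e_i':=\langle z_i,1\rangle=\langle p_i,1\rangle+|C_i|-n_iT_i^*+O_p(d)=O_p(\sqrt n).$$

So the $i$th brace is at most $e_i-e_i'+\langle z_i,v\rangle/T_i+O_p(d)$. As $\sum e_i=0$,

$$D\le\sum_i\Big(e_i+\frac{e_i'}{T_i}\Big)\Big(\frac1{T_i}-1\Big)+\Big\langle\sum_iz_i,v-1\Big\rangle+\sum_i\langle z_i,v-1\rangle\Big(\frac1{T_i^2}-1\Big)+O_p(d).\tag{g}$$

For any vector $x$, splitting the sum at $v_j=2$ gives

$$|\langle x,v-1\rangle|\le\sqrt{2V}\,|x|_2+2V|x|_\infty.\tag{h}$$

Since $q_i\in L_2(N)$, the vector $x=q_iu^*/\sqrt n$ has $|x|_2=O_p(1)$ and $|x|_\infty=o_p(1)$. Hence, for every $i$,

$$\sqrt n\,|T_i-1|\le O_p(1)(1+\sqrt V)+o_p(1)V.$$

The first sum in (g) obeys a bound of the same form. By (b) and (h), so does the second term. Since $T_i\ge c$, the quantity $|T_i^{-2}-1|$ is at most $C$, and also at most $C|T_i-1|^{1/2}\le O_p(n^{-1/4})\sqrt{1+V}$. By (b) and (h), the third term is therefore $o_p(1)(1+V)$. With (f) we get

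$$V\le O_p(d)+O_p(1)\sqrt V+o_p(1)V,$$

and so $V=O_p(d)$. □

### Asymptotic normality proofs

We have $\mathbb G_n(h)-G(h)=\langle b_h,u\rangle/\langle1/\rho,u\rangle$. Since $N(1/\rho)=1$, the law of large numbers gives $[1/\rho]\to_p1$ and $|1/\rho|_2/n\to_p0$. If $d$ grows slowly enough, Lemmas 5.2(i) and 5.3 imply

$$\mathbb Z_n(h)=(1+o_p(1))\,n^{-1/2}\langle b_h,u\rangle,\tag{5.10}$$

where the first factor does not depend on $h$.

Let $\mathbf F_n$ be finite classes of functions on $\mathbf X$ with $N(b)=0$. Write $u=1+\theta+(u-u^*)$. Apply symmetrization to the first part, Lemma 5.2(iv) to the second, and Lemma 5.3 with Khintchine's inequality to the third. This gives

$$\sup_{b\in\mathbf F_n}|\langle b,u\rangle|=O_p\big(d\,ER(\mathbf F_n)\big).\tag{5.11}$$

LEMMA 5.4. *If $a=a_n$ is nonrandom and $|a|\le n^{1/4}$, then*

$$\langle\mathcal Ia,u\rangle=\sum_l\psi_a(O_l)+o_p(\sqrt n).$$

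PROOF. Write $\ell_n$ for any quantity that is $O_p((\log n)^C)$, and $\approx$ for equality up to $n^{1/4}\ell_n$. By Lemmas 5.2 and 5.3 and (5.9), each of $|u-1|_2$, $|1/u|_\infty$ and $\sqrt n|T_i-1|$ is $\ell_n$. So are $|t-1|_2$ and $|1/t|_\infty$ over the good observations.

If a kernel $\varphi$ vanishes on the diagonal, independence gives

$$E\sum_k\{\mathbb D\varphi(O_k,\cdot)\}^2\le C\iint\varphi^2,\qquad nE|(\mathbb D\times\mathbb D)\varphi|\le C\Big(\iint\varphi^2\Big)^{1/2}.\tag{a}$$

Multiply (5.8) by $a(X_j)$ and sum over $j$. The first term gives

$$\langle a,1/u\rangle\approx\langle a,1\rangle+\langle a,1-u\rangle.\tag{b}$$

For the second term, put $\bar a=Ka$ and $m(y)=[\kappa(y,\cdot)(a-\bar a(y)u)]$. A good observation contributes $\bar a(Y_k)+m(Y_k)/t_k$. Let $\varphi(y,x)=\kappa^g(y,x)(a(x)-\bar a(y))$, so that $\int\varphi(y,\cdot)\,dN=0$. For good $y$,

$$m(y)=\mathbb D\varphi(y,\cdot)-\bar a(y)[\kappa(y,\cdot)(u-1)].$$

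By (a) and Lemmas 5.1 and 5.2(ii), $|m|_2\le n^{1/4}\ell_n$ over the good observations. We may therefore replace $t_k$ by 1. Next,

$$n\mathbb D(m1_{\rm good})=n(\mathbb D\times\mathbb D)\varphi-\sum_j(u_j-1)\,\mathbb D\big(\bar a\,\kappa^g(\cdot,X_j)\big)\approx0,$$

again by (a). The bad observations contribute $\approx0$, both to this term of (5.8) and to $\sum_k\bar a(Y_k)$. Also $n\int_{\rm bad}m\,dQ\approx0$, since $|\beta_i|_1=O_p(d)$. So the second term of (5.8) gives

$$\approx\sum_k\bar a(Y_k)+n\int m\,dQ=\sum_k\bar a(Y_k)+\langle a,K^*1\rangle-\langle K^*Ka,u\rangle.\tag{c}$$

On the right of (5.8) we may replace $n_i'$ by $n_i$. We have $[q_ia]/T_i=F_i(a)+[q_i(a-F_i(a)u)]/T_i$, and the last bracket is at most $n^{-1/4}\ell_n$ in absolute value. So the right side gives

$$\approx\sum_i\big\{n_iF_i(a)+\lambda_i\langle q_i,a-F_i(a)u\rangle\big\}.\tag{d}$$

Combine (b), (c) and (d), using $\sum\lambda_iq_i=1+K^*1$ and (2.1). □

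PROOF OF PROPOSITION 2.2. Let $a_h$ be the limit version. Put $a_n=a_h1\{|a_h|\le n^{1/4}\}$ and $b'=b_h-\mathcal Ia_n$. Then $N(b')=0$ and $\|b'\|\to0$. Choose $d$ so that (5.10) holds and $d\|b'\|\to0$. Since $ER(\{b'\})\le\sqrt n\|b'\|$, (5.11) gives $\langle b',u\rangle=o_p(\sqrt n)$. By (2.2), $\sum_l\psi_{a_h-a_n}(O_l)=o_p(\sqrt n)$. Now apply Lemma 5.4 and (5.10). □

PROOF OF THEOREM 2.1. Proposition 2.2 gives convergence of the finite-dimensional distributions, with covariance (2.4). Let $\mathbf B_\delta$ be the set of differences of members of $\mathbf B$ with norm at most $\delta$, in the limit version. By contraction, passing between the two versions of a class changes $R_J$ by a bounded factor. Since $\mathbf B$ is countable, it is enough to check equicontinuity along arbitrary sequences of finite subclasses.

We use the following criterion. A class is Donsker if and only if it is totally bounded in the standard deviation semimetric and its empirical process is asymptotically equicontinuous, in probability or equivalently in mean [van der Vaart and Wellner (1996), Corollary 2.3.12].

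*(b) implies (a).* Apply (5.6) with $c_i=P_i(b)$ to differences $b$ of members of $\mathbf B$. This shows that $\mathbf B$ is totally bounded in $L_2(N)$. If $\delta_n\to0$, the criterion and symmetrization give $ER(\mathbf B_{\delta_n})=o(\sqrt n)$. Choose $d$ so slowly increasing that $d\,ER(\mathbf B_{\delta_n})=o(\sqrt n)$. Then (5.10) and (5.11) show that $\mathbb Z_n$ is asymptotically equicontinuous, and (a) follows.

*(a) implies (b).* The limit is a tight Gaussian process. By Proposition 2.1, its standard deviation semimetric is equivalent to that of $L_2(N)$. Hence $\mathbf B$ is totally bounded and $\mathbb Z_n$ is asymptotically equicontinuous [van der Vaart and Wellner (1996), Example 1.5.10]. By the Sudakov–Fernique inequality, $\mathsf g(\mathbf B_\delta)\to0$ as $\delta\to0$.

Fix $i$, a sequence $\delta=\delta_m\to0$ and finite classes $\mathbf F_m\subset\mathbf B_\delta$. We shall embed a sample of size $m$ from $P_i$ in a much larger experiment. Let $\omega_n(\delta)$ be the modulus of continuity of $\mathbb Z_n$. Choose $n=n(m)$ with $n/m\to\infty$ so slowly that

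$$(n/m)\{\delta+\mathsf g(\mathbf B_\delta)+\omega_n(\delta)\}\to_p0.$$

This is possible because $\omega_n(\delta_m)\to_p0$ uniformly in $n\ge m$. Then choose $d\to\infty$ so that (5.10) holds and $d^2m/n\to0$. Let $\mathbf F$ be the version of $\mathbf F_m$ for this $n$.

Let $J$ be a uniformly random set of $m$ indices from sample $i$, independent of the data. Averaging over $J$ and using Lemma 5.3 gives

$$|(u-u^*)1_J|_2^2=O_p(d^2m/n)=o_p(1).\tag{5.12}$$

The remaining estimates are made conditionally on $J$. Put

$$U=m^{-1/2}\max_{b\in\mathbf F}\Big|\sum_{j\in J}\{b(O_j)-P_i(b)\}\Big|,\qquad\bar R=m^{-1/2}R_J(\mathbf F).$$

Let $b^*$ attain the maximum. It depends only on the observations in $J$. By (5.10), $\langle b^*,u\rangle=o_p(\sqrt m)$. Since $N(b^*)=0$, the quantity $\langle b^*,u\rangle$ equals $\pm\sqrt m\,U$ plus the following four terms.

1. The sum over $J$ of $b^*\{\theta+(u-u^*)\}$. By Lemma 5.2(iv) and (5.12), it is $o_p(1)\sqrt m\,\bar R$.

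2. The centered sum of $b^*$ over $J^c$. Conditioning on the observations in $J$ shows that it is $O_p(\sqrt n\,\delta)$.

3. The sum over $J^c$ of $b^*\{\theta^{J^c}+(u-u^*)\}$. Under the same conditioning, $|b^*1_{J^c}|_2=O_p(\sqrt n\,\delta)$. By Lemma 5.2(iv) for the class $\{b^*\}$ and Lemma 5.3, the sum is $O_p(d\sqrt n\,\delta)$.

4. The sum over $J^c$ of $b^*\theta^J$. Its conditional mean is $n\mu(\vartheta b^*\theta^J)$ for a nonrandom function $0\le\vartheta\le1$. By Lemma 5.2(v), this is $O_p(\sqrt n\,\mathsf g(\mathbf B_\delta))$. Splitting at $|\theta^J|=1$ bounds the conditional mean absolute deviation by $C\sqrt n\,\delta+Cn\delta\,\mu((\theta^J)^4)^{1/2}$. By Lemma 5.2(i), this is $O_p(\sqrt n\,\delta)$.

The last three terms are $o_p(\sqrt m)$. Therefore

$$U/(1+\bar R)\to_p0.\tag{5.13}$$

This statement concerns only $m$ iid observations from $P_i$. Take an independent copy $(O_j')$ of them, with corresponding $U'$ and $\bar R'$. Put

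$$\Delta=m^{-1/2}\max_{b\in\mathbf F}\Big|\sum_j\{b(O_j)-b(O_j')\}\Big|\le U+U'.$$

Let $\bar\Delta$ be the conditional mean of $\Delta$ given the unordered pairs $\{O_j,O_j'\}$. It is the average of the same expression with random signs inserted.

For each sign vector $\varepsilon$, let $b_\varepsilon$ attain the maximum in the definition of $\bar R$. Given the first sample, $|\sum\varepsilon_jb_\varepsilon(O_j')|$ has mean at most $C\delta(\sqrt m+|\sum\varepsilon_j|)$. Hence $\bar R\le\bar\Delta+O_p(\delta)$, and likewise for $\bar R'$. By (5.13), $\Delta/(1+\bar\Delta)\to_p0$.

The Kahane and Paley–Zygmund inequalities show that, given the pairs, $\Delta\ge\bar\Delta/2$ with probability at least a universal $c>0$. For $x>0$ it follows that

$$c\,P(\bar\Delta>x)\le P\Big(\frac\Delta{1+\bar\Delta}\ge\frac x{2+2x}\Big)\to0.$$

Thus $\bar R\to_p0$, and by contraction the same holds for the limit version $\mathbf F_m$. For that class, $\bar\Delta\le\bar R+\bar R'\to_p0$, so $\Delta\to_p0$. Evaluating the second sample at the maximizer for the first gives $U\le\Delta+O_p(\delta)\to_p0$. This is asymptotic equicontinuity under $P_i$, and (b) follows. □

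PROOF OF COROLLARIES 2.1 AND 2.2. Without censoring, T is void, so the equivalence in Corollary 2.1 is Theorem 2.1. In the limit version, (2.1) gives $a_h=b_h+\sum_i\lambda_iq_iF_i(a_h)$, and each $F_i(a_h)$ is a bounded linear functional of $b_h$. Both $\mathbb Z_n$ and the sum in (2.3) are therefore asymptotically equicontinuous, so (2.3) holds uniformly.

In Corollary 2.2, the class $\mathbf B$ has polynomial uniform covering numbers relative to the envelope $1/\rho$, and $N(\rho^{-2})=G(1/\rho)<\infty$. So (b) holds by the uniform entropy theorem [van der Vaart and Wellner (1996), Theorem 2.5.2]. □

## 6. Further problems

PROBLEM 6.1 (Other supports). Our results concern solutions carried by the uncensored observations. We have not treated estimators that also put mass elsewhere, such as those of Mandel (2007). When do they have the same limit?

PROBLEM 6.2 (Heavier right censoring). For the Kaplan–Meier estimator, martingale methods need no condition like (4.1). For several biased samples we do not know what should replace Assumption T when (4.1) fails.

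PROBLEM 6.3 (Bounded classes). Example 4.4 uses an unbounded function. A weaker tail condition may suffice when $\mathbf B$ is uniformly bounded.
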